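\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\mR}{\mathbb R}
\allowdisplaybreaks

\title{\bf Instance-Wise Near-Optimal Testing of Long-Run Alphas in Conditional Factor Models with Gaussian Scale-Mixture Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the time-averaged alphas of $N$ assets all vanish in a conditional factor model. The errors are weakly correlated Gaussian vectors multiplied by an unknown common volatility. The volatility must satisfy a local leverage condition, but needs neither moments nor mixing. Under the alternative, the alpha paths are of local size and are drawn independently from an arbitrary law on an unknown $d$-dimensional space in a large library. We construct one test that detects every such alternative with at most $(\log NT)^{O(d)}$ times the number of assets needed by an oracle that knows the law and the volatility. The exponent must be linear in $d$. For sparse alternatives we find the exact detection boundary. In a model with heavy-tailed shocks and persistent volatility, all tests based on null-restricted spline residuals, including the existing least-squares and spatial-sign tests, miss this boundary by a factor that can be arbitrarily large. For a constant alpha, the factor is at least the ratio of the arithmetic to the harmonic mean of the persistent variance. The lower bounds concern uncorrelated assets, and the oracle does not know the betas.
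\end{abstract}

\section{Introduction}

A conditional factor model lets alphas and betas move over time. Following Li and Yang (2011) and Ang and Kristensen (2012), such a model is usually judged by whether the time average of each alpha, the long-run alpha, is zero. The fluctuation of each alpha around its average is then a nuisance path, and a large cross-section contains a great many of these paths.

For large cross-sections, Ma et al.\ (2020) proposed a sum-type test, and Ma, Feng and Wang (2023) combined it with a max-type test. Zhao (2023) used spatial signs to cope with heavy tails. Zhao and Wang (2026) added a spatial-sign max-type test and a Cauchy combination, aiming at a procedure that tolerates heavy tails and is powerful whatever the alternative. Their analysis compares the combined test with its two components. It leaves open how much power is available against a given alternative, and whether one test can collect it.

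All these procedures first regress out the fluctuating part of each alpha. For a single Gaussian asset this is the right step, since the test based on the efficient estimate of the long-run alpha is uniformly most powerful unbiased. With many assets it is wasteful. The fluctuating part is no evidence against the null hypothesis, but it shows which assets to examine. This holds even for a constant alpha, because calm periods measure it more precisely than the time average does.

We answer both questions for Gaussian scale-mixture errors with weak cross-sectional dependence, under Conditions (C1)--(C4) below. The lower bounds concern uncorrelated assets and unknown betas. The logarithmic factors quoted here and in the abstract refer to the case where the bound $\ell$ in these conditions is a power of $\log NT$. The paper makes three contributions.

First, we construct a test that controls its size without stationarity, mixing or moment assumptions on the common volatility. The volatility of each date is recovered from the cross-section under a local leverage condition.

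Second, we show that this test is nearly optimal against each alternative separately. Let the alpha paths be of local size and be drawn independently from any law $G$ on one of many candidate $d$-dimensional spaces. We define an index $H_G$ such that no valid test has power when $NH_G^2\to0$, even if it knows $G$. Our test knows neither $G$ nor the space, and is consistent once $NH_G^2\ge(\log NT)^{O(d)}$. The law may be sparse, dense or neither, and correctly priced assets may have fluctuating alphas of their own. An exponent linear in $d$ is unavoidable.

Third, for sparse alternatives close to a candidate space, we obtain the exact detection boundary. It equals the boundary for the stronger hypothesis that all alphas vanish at all dates. In an explicit heavy-tailed model, no test based on null-restricted spline residuals attains it, unless the alpha path is proportional to the persistent variance.

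Section 2 presents the main test and its optimality. Section 3 adds a max-type test and treats sparse alternatives. Section 4 makes the comparison with existing tests, and Section 5 concludes. The proofs are in the Appendix.

\textsc{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, and $\bar a=T^{-1}\sum_ta_t$ for $a\in\mR^T$. The standard normal tail is $\bar\Phi=1-\Phi$. The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$; it dominates the total variation distance. For random vectors, $H$ refers to their laws. The image of a law $G$ under a linear map $M$ is $MG$. Limits are taken as $N,T\to\infty$, and all objects may depend on $(N,T)$ unless they are called fixed.

\section{Methodology}

Returns follow
\begin{equation}\label{model}
Y_{it}=\alpha_{it}+\beta_{it}^\top f_t+\varepsilon_{it},\qquad \varepsilon_{\cdot t}=v_t\Sigma^{1/2}\eta_t,\qquad i\le N,\ t\le T.
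\end{equation}
The factors $f_t\in\mR^p$ are observed, with $p$ fixed. The volatilities $v_t>0$ and the positive definite matrix $\Sigma$ are unknown, and we normalize $\operatorname{tr}\Sigma=N$. Let $\sigma_i^2=\Sigma_{ii}$, and let $R$ be the correlation matrix of $\Sigma$. Except in Section 4, we condition on the paths $(v_t)$ and $(f_t)$. Write $Y_i,\alpha_i,\varepsilon_i\in\mR^T$ for the series of asset $i$. The null hypothesis is
\[
H_0:\ \bar\alpha_i=0\quad\text{for all }i\le N.
\]

Fix $q\ge1$. Cut the sample into consecutive blocks $I_1,I_2,\dots$ with lengths between $m$ and $2m$, where $m\ge4(p+1)q$. Let $\cA\subset\mR^T$ be the space of paths that are polynomials of degree less than $q$ on each block, and put
\[
\cF=\{(\beta_t^\top f_t)_{t\le T}:\beta\in\cA^p\},\qquad \cM=\cA+\cF .
\]
When betas are unknown, the information carried by a path $y$ is
\begin{equation}\label{norm}
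\|y\|_*^2=\min_{x\in\cF}\sum_{t=1}^T(y_t-x_t)^2/v_t^2 .
\end{equation}
We assume $\cA\cap\cF=\{0\}$. The associated bilinear form $\langle\cdot,\cdot\rangle_*$ is then an inner product on $\cA$, and all geometry in $\cA$ refers to it. Let $e\in\cA$ be the unit vector for which $\langle e,a\rangle_*$ is a positive constant times $\bar a$ on $\cA$. Then
\[
\Pi a=a-\langle a,e\rangle_*e
\]
is the orthogonal projection onto the paths with zero average.

\subsection{Test procedure}

The user chooses a size parameter $\ell$, typically a power of $\log NT$, and a \emph{library} $\cL$ of nonzero subspaces $D\subset\cA$ of dimension at most $d$. Each subspace comes with an ordered basis. The library lists the time profiles that mispricing might have. It places no restriction on the null hypothesis.

\emph{Step 1: volatility.} For $t\in I_k$, let $J_{t,1}$ and $J_{t,2}$ be the odd and the even dates of $I_k\setminus\{t\}$. Define
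\[
\mathcal W_{t,j}=\{w\in\mR^T:\ w_t=1,\ \operatorname{supp}w\subset J_{t,j}\cup\{t\},\ w^\top x=0\text{ for all }x\in\cM\}.
\]
Let $r_{t,j}$ be the shortest vector of the form $\sum_sw_sY_{\cdot s}$ with $w\in\mathcal W_{t,j}$. Set $\hat v_t^2=|r_{t,1}^\top r_{t,2}|/N$, or $\hat v_t=1$ if this is zero. Using $\hat v_t$ in \eqref{norm} gives a form $\hat B(\cdot,\cdot)$ and a vector $\hat e$.

\emph{Step 2: scores.} Let
\[
\hat\sigma_i^2=\nu^{-1}\min_{x\in\cM}\sum_{t\notin I_1}(Y_{it}-x_t)^2/\hat v_t^2,
\]
where $\nu$ is the residual degrees of freedom of this regression. Fix $w^0\ne0$ supported on $I_1$ with $x^\top w^0=0$ for all $x\in\cM$. For $D\in\cL$, let $\hat b_1,\hat b_2,\dots$ be the Gram--Schmidt orthonormalization of its basis under $\hat B$. Define
\[
\hat X_i=\frac{\hat B(\hat e,Y_i)}{\hat\sigma_i},\qquad
\hat S_i=\Big(\frac{\hat B(\hat b_j,Y_i)}{\hat\sigma_i}\Big)_j,\qquad
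\hat Z_i=\frac{Y_i^\top w^0}{\hat\sigma_i\{\sum_t(w^0_t\hat v_t)^2\}^{1/2}},
\]
together with $\hat c=(\hat B(\hat b_j,\hat e))_j$ and $\hat W_i=\hat S_i-\hat c\hat X_i$.

Here $\hat X_i$ is the efficient $t$-ratio of the long-run alpha, and $\hat Z_i$ is pure noise. The vector $\hat S_i$ would be the efficient score if $\alpha_i$ were known to lie in $D$. Its mean is unknown under $H_0$, so it cannot be used directly. We therefore pair each asset with a control in which the long-run alpha is replaced by noise:
\[
\hat\xi_i^1=(\hat X_i,\ \hat W_i+\hat c\hat X_i),\qquad \hat\xi_i^0=(\hat Z_i,\ \hat W_i+\hat c\hat Z_i).
\]

\emph{Step 3: scan.} Let $\Psi_D$ consist of the functions of $x=(x_0,x_1)\in\mR\times\mR^{\dim D}$ of the forms
\[
(1-\ell^7\|x-z\|)_+\qquad\text{and}\qquad(1-\ell^7\|x_1-z\|)_+,
\]
where $z$ has coordinates in $\ell^{-8}\mathbb Z$ and $\|z\|\le4\ell$. Put
\[
T_{HS}=\max_{D\in\cL}\max_{\psi\in\Psi_D}
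\bigg|\Big\{\sum_{i=1}^N\psi^2(\hat\xi_i^1)\Big\}^{1/2}-\Big\{\sum_{i=1}^N\psi^2(\hat\xi_i^0)\Big\}^{1/2}\bigg| .
\]
The Hellinger scan (HS) test rejects when $T_{HS}>\ell^{16}$. The exponents are chosen to keep the proofs short, and this threshold is far too large for ordinary sample sizes. Section 3 gives a companion test with a conventional $p$-value.

\subsection{Related works}

The HDA, MNT, Ada, CSS, CSM and CC tests, as they are named in Zhao and Wang (2026), depend on returns only through the residuals of a spline regression fitted under $H_0$. The max-type tests among them are known to be consistent when the largest long-run alpha exceeds a large multiple of $\sqrt{\log N/T}$, under further conditions. Feng, Ma and Wang (2026) extend the least-squares tests to dependent observations. Serial correlation of the errors is not treated here.

For a simple null hypothesis, the sparse normal detection boundary is due to Ingster (1997), and Donoho and Jin (2004) attained it adaptively. Cai and Wu (2014) treated general univariate mixtures. Kotekal (2021) treated multivariate mixtures, using a test that requires the level sets of the likelihood ratio. Our null hypothesis contains $N$ unknown paths, and our test has no access to the likelihood ratio.

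Several ingredients have precedents. Screening with one statistic and confirming with an independent one is familiar in genetics (Murcray et al., 2009; Dai et al., 2012). It also underlies independent filtering and weighting (Bourgon et al., 2010; Ignatiadis et al., 2016; Guo and Romano, 2017), and Duan et al.\ (2020) use side information for a global null. Our controls follow the idea of conditional randomization (Cand\`es et al., 2018). Weighting dates by cross-sectional norms appears in Feng, Liu and Ma (2021). Products of two prediction errors are used to estimate variances by Kline et al.\ (2020). Polynomial approximation of Gaussian mixtures is a standard tool; see Ghosal and van der Vaart (2001).

\subsection{Theoretical results}

Write $\|y\|_k=\|y1_{I_k}\|_*$, so that $\|y\|_*^2=\sum_k\|y\|_k^2$. We use the following conditions.

\begin{itemize}
\item[(C1)] The $\eta_t$ are i.i.d.\ $N(0,I_N)$ and independent of the paths $(v_t)$ and $(f_t)$. Moreover, $\|\Sigma\|\le\ell$ and $\|R\|\le\ell$.
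\item[(C2)] $\cA\cap\cF=\{0\}$, and each $\mathcal W_{t,j}$ contains a vector $w$ with $\sum_sw_s^2v_s^2\le\ell v_t^2$.
\item[(C3)] There are $\alpha_i^\circ\in\cA$ and $\beta_i^\circ\in\cA^p$ such that $\bar\alpha_i^\circ=\bar\alpha_i$, $\max_k\|\alpha_i^\circ\|_k\le\ell\sigma_i$, and
\[
\sum_tv_t^{-2}\,\Delta_t^\top\Sigma^{-1}\Delta_t\to0,\qquad
\Delta_t=\big(\alpha_{it}-\alpha_{it}^\circ+(\beta_{it}-\beta_{it}^\circ)^\top f_t\big)_{i\le N}.
\]
\item[(C4)] $\max\{\log NT,2m,d\}\le\ell$, $\log|\cL|\le\ell^2$, and $\log\ell=o\{\log\min(N,T)\}$.
\end{itemize}

\begin{remark}
Condition (C1) includes multivariate $t$ errors with any degrees of freedom, and exogenous stochastic volatility of any persistence. It excludes non-Gaussian independent-component errors. Condition (C2) says that the mean at each date can be predicted from its neighbours with a variance not far above its own noise variance. It is verified for a heavy-tailed model in Theorem \ref{th5}.

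For (C3), suppose that alphas and betas lie in a fixed H\"older ball of order $r\le q$, the factors are bounded, and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. Suppose also that $m$ and $\max_tv_t^{-1}$ are at most powers of $\log T$. Blockwise least-squares projection preserves averages and makes the sum in (C3) of order $NT^{1-2r}$, up to logarithms. Hence (C3) holds for $N\le T^{2r-1-c}$ with fixed $c>0$, if $\ell$ is a large enough power of $\log T$. For the same $\Sigma$, the conditions for the CC test of Zhao and Wang (2026) force $N=o(T^{4r/3-2})$.

Condition (C4) lets $\cL$ contain the spans of all $d$-element subsets of a dictionary of $e^\ell$ paths. The dictionary can include trends and the indicators of all windows made of whole blocks.
\end{remark}

\begin{theorem}\label{th1}
Under $H_0$ and Conditions (C1)--(C4), $P(T_{HS}>\ell^{16})\to0$.
\end{theorem}

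We turn to power. Let $G$ be a law on $\{a\in\cA:\|a\|_*\le\ell\}$. This is the local scale: with moderate volatility it allows alphas of order $\ell/\sqrt T$. Under \emph{alternative $G$}, we have $\alpha_i^\circ=\sigma_ia_i$, where the $a_i$ are i.i.d.\ with law $G$ and independent of the errors. Condition (C3) is required uniformly over the draws, and the betas are otherwise arbitrary.

Let $P_G$ be the convolution of $G$ with the standard Gaussian law on $(\cA,\langle\cdot,\cdot\rangle_*)$, and define
\[
H_G=H(P_G,P_{\Pi G}).
\]
In the lower bounds, a competing test may know $(v_t)$ and $\Sigma$. It has \emph{level $\gamma$} if it rejects with probability at most $\gamma$ whenever $\alpha_i\in\cA$, $\bar\alpha_i=0$, $\|\alpha_i\|_*\le\ell\sigma_i$ and $\beta_i\in\cA^p$ for all $i$. Its \emph{guaranteed power} against $G$ is its smallest rejection probability under $\alpha_i=\sigma_ia_i$, over betas in $\cA^p$ that may depend on the $a_i$.

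\begin{theorem}\label{th2}
Assume (C1)--(C4). Let $G$ be any law on $\{a\in D:\|a\|_*\le\ell\}$, for any $D\in\cL$.
\begin{itemize}
\item[(i)] If $NH_G^2\ge\ell^{10(d+5)}$, then $P(T_{HS}>\ell^{16})\to1$ under alternative $G$.
\item[(ii)] If $\Sigma$ is diagonal, every test of level $\gamma$, even one that knows $G$, has guaranteed power at most $\gamma+\sqrt N H_G$.
\end{itemize}
\end{theorem}

Thus an oracle needs at least of order $H_G^{-2}$ uncorrelated assets, and the HS test needs at most $\ell^{10(d+5)}$ times as many. The factor is $N^{o(1)}$ if $d\log\ell=o(\log N)$. Since the sequence of laws $G$ is arbitrary, the convergence in (i) is uniform.

Some factor of this form is necessary. Let $c_D$ be the length of the projection of $e$ onto $D$.

\begin{theorem}\label{th3}
Assume (C1), (C2) and (C4), with $\Sigma$ diagonal and $d\log\ell=o(\log N)$. Let $D\subset\cA$ have dimension $d\ge2$ and $c_D>0$. For every sequence of tests of level $\gamma$, there are laws $G$ on $\{a\in D:\|a\|_*\le\ell\}$ with
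\[
NH_G^2\ge c_D^2\,\ell^{(d-1)/5}
\]
against which the guaranteed power is at most $\gamma+o(1)$.
\end{theorem}

For such spaces with $c_D$ bounded away from zero, the price of not knowing $G$ is therefore $\ell^{\Theta(d)}$.

\section{Weighted max-type test and combination test}

The same side information improves the max-type test. Fix one $D\in\cL$ and set
\[
\hat\omega_i=\min\Big[N,\ \exp\Big\{\tfrac12\hat W_i^\top\big((1+\ell^{-1})I-\hat c\hat c^\top\big)^{-1}\hat W_i\Big\}\Big],\qquad
\hat\pi_i=\frac1{2N}+\frac{\hat\omega_i}{2\sum_j\hat\omega_j}.
\]
The weighted max-type (WM) test rejects when
\[
p_{WM}=\min_{i\le N}\ 2\bar\Phi(|\hat X_i|)/\hat\pi_i\le\gamma .
\]
This $p$-value is never more than twice the Bonferroni $p$-value of the $\hat X_i$. The \emph{combination test} rejects when the HS test or the WM test does.

\begin{prop}\label{pr}
Under $H_0$ and (C1)--(C4), the WM test and the combination test reject with probability at most $\gamma+o(1)$, for fixed $\gamma\in(0,1)$.
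\end{prop}

Now consider the following sparse alternatives.

\begin{itemize}
\item[(C5)] Fix $\vartheta\in(1/2,1)$ and $\rho,\rho_0>0$, and let $d\log\ell=o(\log N)$. Under $G$, the path is zero with probability $1-N^{-\vartheta}$ and is otherwise drawn from a law $G_1$. For some $D\in\cL$, uniformly on the support of $G_1$,
\[
\|a\|_*^2=(2\rho+o(1))\log N,\qquad \min_{b\in D}\|a-b\|_*^2=o(\log N),\qquad \langle a,e\rangle_*^2\ge2\rho_0\log N .
\]
\end{itemize}

Let $\rho^*(\vartheta)=\vartheta-1/2$ for $\vartheta\le3/4$, and $\rho^*(\vartheta)=(1-\sqrt{1-\vartheta})^2$ for $\vartheta>3/4$.

\begin{theorem}\label{th4}
Assume (C1)--(C5).
\begin{itemize}
\item[(i)] If $\rho>\rho^*(\vartheta)$, the power of the HS test tends to one.
\item[(ii)] If $\rho>(1-\sqrt{1-\vartheta})^2$, the power of the WM test based on the space $D$ in (C5) tends to one.
\item[(iii)] If $\rho<\rho^*(\vartheta)$ and $\Sigma$ is diagonal, then for suitable betas the total variation distance between alternative $G$ and the model with zero alphas and betas tends to zero.
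\end{itemize}
\end{theorem}

The constant $\rho_0$ measures the long-run alpha, which is the quantity being tested, yet it does not enter the boundary. Against these alternatives, protection from fluctuating alphas under the null hypothesis costs nothing to first order. For $\vartheta\ge3/4$ the WM test alone attains the boundary.

\section{Comparison with residual-based tests}

Call a test \emph{residual-based} if it depends on returns only through the least-squares residuals of each $Y_i$ on centered B-splines and on the products of the factors with B-splines. The splines have fixed order and nonrandom knots with mesh tending to zero. With such knots, the six tests of Section 2.2 are residual-based.

Let $v_t^2=h(t/T)\varsigma_t^2$, where the persistent variance $h$ is a fixed, positive, continuous function on $[0,1]$. Let $(\varsigma_t,f_t)$ be i.i.d.\ from a fixed law, with $f_t$ bounded, $\operatorname{Cov}(f_t)$ nonsingular, and $\varsigma_t^{-2}$ sub-exponential. The upper tail of $\varsigma_t$ is unrestricted, so multivariate Cauchy shocks are allowed. Let the $\eta_t$ be as in (C1), and let the eigenvalues of $\Sigma$ be bounded away from $0$ and $\infty$.

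Independently, each asset has
\[
\alpha_{it}=\sigma_i\sqrt{2\log N/T}\,g(t/T)
\]
with probability $N^{-\vartheta}$, and zero alpha otherwise. Here $\vartheta\in(1/2,1)$ and $g\in C^q[0,1]$ are fixed, with $\int g\neq0$. Define
\[
\iota=\min_{\beta\in\mR^p}E\{\varsigma_t^{-2}(1-\beta^\top f_t)^2\},\qquad
\rho=\iota\int_0^1\frac{g^2}{h},\qquad
\rho_{\rm res}=\iota\,\frac{(\int_0^1g)^2}{\int_0^1h}.
\]
Suppose $T^c\le N\le T^q$ for a fixed $c>0$. Take $m=\lceil\log^2T\rceil$, $\ell=\log^3T$ and $d=\lceil\log\log T\rceil$. Let $\cL=\{D\}$, where $D$ is the least-squares projection onto $\cA$ of the polynomials in $t/T$ of degree less than $d$. None of these choices depends on $g$, $h$ or $\vartheta$.

\begin{theorem}\label{th5}
In this model the following statements hold.
\begin{itemize}
\item[(i)] If $\rho>\rho^*(\vartheta)$ and the betas are constant, or more generally satisfy (C3), the power of the combination test tends to one.
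\item[(ii)] If $\rho<\rho^*(\vartheta)$ and $\Sigma$ is diagonal, then for suitable smooth betas every test has power within $o(1)$ of its rejection probability under zero alphas and betas.
\item[(iii)] If $\rho_{\rm res}<\rho^*(\vartheta)$, $\Sigma$ is diagonal and the betas are constant, every residual-based test has power within $o(1)$ of its rejection probability under zero alphas.
\end{itemize}
\end{theorem}

By the Cauchy--Schwarz inequality $\rho\ge\rho_{\rm res}$, with equality only when $g$ is proportional to $h$. For every other profile there is a range of amplitudes in which our test is consistent and all residual-based tests are powerless. Three cases show the size of the gap.
\begin{itemize}
\item For constant $g$, the ratio $\rho/\rho_{\rm res}$ is $\int h\int h^{-1}$, the arithmetic mean of $h$ divided by its harmonic mean.
\item For constant $h$ and the linear profile simulated by Ma, Feng and Wang (2023), the ratio is $4/3$.
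\item For constant $h$ and mispricing confined to a fraction $\phi$ of the sample, the ratio is at least $1/\phi$.
\end{itemize}

\section{Conclusion}

In a large cross-section, efficient estimates of the long-run alphas do not contain all the information for testing that they vanish. Comparing each asset's scores with a noise control recovers the rest, up to a factor $\ell^{O(d)}$ in the number of assets, for every local alternative supported on a space of the library. The results are asymptotic and rely on Gaussian scale-mixture errors. Optimality is measured against uncorrelated assets, and a known correlation structure can make detection easier (Hall and Jin, 2010). We have not studied finite-sample performance, and a practical calibration of the scan remains to be found.

\appendix
\section{Auxiliary lemmas}

Inequalities are asserted for large $N$ and $T$. By (C4), $\ell\to\infty$ and every fixed power of $\ell$ is $o\{\min(N,T)\}$. The sum in (C3) is twice the Kullback--Leibler divergence between the models with coefficients $(\alpha,\beta)$ and $(\alpha^\circ,\beta^\circ)$. By Pinsker's inequality, we may and do assume that $\alpha_i\in\cA$ and $\beta_i\in\cA^p$.

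Let $b_j,c,X_i,S_i,Z_i,W_i,\xi_i^1,\xi_i^0$ be the quantities of Step 2 computed with the true $v_t$ and $\sigma_i$. Let $\sigma_i\chi_i$ be $\hat\sigma_i$ computed with the true $v_t$. For $a,b\in\cA$,
\[
\operatorname{Cov}(\langle a,\varepsilon_i\rangle_*,\langle b,\varepsilon_j\rangle_*)=\Sigma_{ij}\langle a,b\rangle_* .
\]
These variables are uncorrelated with every contrast that annihilates $\cM$, and different blocks are independent. Hence, given the alphas, the four arrays $(X_i)$, $(W_i)$, $(Z_i)$ and $(\chi_i)$ are independent. With $a_i=\alpha_i/\sigma_i$,
\begin{equation}\label{laws}
X_i\sim N(\langle a_i,e\rangle_*,1),\quad Z_i\sim N(0,1),\quad W_i\sim N\big((\langle b_j,\Pi a_i\rangle_*)_j,\ I-cc^\top\big).
\end{equation}
Also $\nu\chi_i^2$ is chi-squared with $\nu\ge T/2$ degrees of freedom, so
\begin{equation}\label{chi}
P(|\chi_i-1|>\ell^{-9})\le e^{-\ell^3}.
\end{equation}

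\begin{lemma}\label{plug}
Assume (C1)--(C4) and $|\langle a_i,e\rangle_*|\le\ell$ for all $i$. There are nonrandom vectors $o_i=o_i(D)$ with the following property. Add $o_i$ to $S_i$, and change $W_i,\xi_i^1,\xi_i^0$ accordingly. Then, with probability tending to one uniformly in the alphas, for all $i$ and $D$,
\begin{gather*}
|X_i|+|Z_i|\le2\ell,\qquad\|\hat c-c\|\le\ell^5N^{-1/2},\qquad|\hat X_i-X_i/\chi_i|\le\ell^8N^{-1/2},\\
\|\hat W_i-W_i/\chi_i\|+\sum_{j=0,1}\|\hat\xi_i^j-\xi_i^j/\chi_i\|\le\ell^5N^{-1/2}(\ell^3+\|W_i\|).
\end{gather*}
If $\|a_i\|_*\le\ell$ for all $i$, one may take $o_i=0$.
\end{lemma}

\begin{proof}
The first inequality follows from Gaussian tails. Put $\epsilon=\ell^4N^{-1/2}$.

\emph{Volatilities.} Let $\Gamma_k=(\eta_s^\top\Sigma\eta_t/N)_{s,t\in I_k}$. Let $E_k$ be the event that
\[
\|\Gamma_k-I\|\le\ell^{5/2}N^{-1/2},\qquad|\varepsilon_{it}|\le2\sqrt\ell\,\sigma_iv_t\quad(i\le N,\ t\in I_k).
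\]
Since $\operatorname{tr}\Sigma^2\le\ell N$, Bernstein's inequality shows that an entry of $\Gamma_k-I$ exceeds $\ell^{3/2}N^{-1/2}$ in modulus with probability at most $2e^{-c_0\ell^2}$, for an absolute $c_0>0$. Blocks have length at most $\ell$, so a union bound gives $P(\bigcap_kE_k)\to1$.

The contrasts in Step 1 annihilate the mean. Hence $r_{t,j}=\sum_su_{js}\Sigma^{1/2}\eta_s$, where $u_j=(w_sv_s)_{s\in I_k}$ for the minimizing $w$. On $E_k$, minimality and (C2) give $\|u_j\|^2\le2\ell v_t^2$. The supports of $u_1$ and $u_2$ meet only at $t$, so $u_1^\top u_2=v_t^2$. Therefore
\[
|u_1^\top\Gamma_ku_2-v_t^2|\le2\ell^{7/2}N^{-1/2}v_t^2,
\]
and $|v_t^2/\hat v_t^2-1|\le\epsilon$ on $E_k$.

Let $B_k$ and $\hat B_k$ be the contributions of block $k$ to $\langle\cdot,\cdot\rangle_*$ and $\hat B$. By \eqref{norm}, $|(\hat B_k-B_k)(y,y)|\le\epsilon\|y\|_k^2$ on $E_k$. Consequently, on $E_k$,
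\begin{equation}\label{form}
|(\hat B_k-B_k)(x,y)|\le\epsilon\|x\|_k\|y\|_k,\qquad \|Y_i\|_k\le3\ell\sigma_i .
\end{equation}
Both $E_k$ and $\hat B_k$ depend only on the errors in block $k$. They are unchanged when all these errors change sign.

\emph{The scores $S_i$.} For a basis vector $b=b_j$, put $\zeta_k=1_{E_k}(\hat B_k-B_k)(b,Y_i)/\sigma_i$. These variables are independent, with $|\zeta_k|\le3\ell\epsilon\|b\|_k$ and $\sum_k\|b\|_k^2=1$. Let $o_{ij}=\sum_kE\zeta_k$. Hoeffding's inequality gives
\begin{equation}\label{hoef}
P\Big(\Big|\sum_k\zeta_k-o_{ij}\Big|>\ell^3\epsilon\Big)\le2e^{-c_0\ell^4}.
\end{equation}
This survives a union bound over $i$, $j$ and $D$. The betas do not contribute to $\zeta_k$, and the contribution of $\varepsilon_i$ has mean zero by sign symmetry. Hence $|o_{ij}|\le\epsilon\|a_i\|_*$. When $\|a_i\|_*\le\ell$, this can be absorbed in the error term.

\emph{The scores $X_i$.} Let $\tilde e\in\cA$ solve $\hat B(\tilde e,a)=\langle e,a\rangle_*$ for all $a\in\cA$, so that $\hat e$ is a positive multiple of $\tilde e$. The equation splits over blocks. With $x=\tilde e-e$, on $E_k$,
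\[
(1-\epsilon)\|x\|_k^2\le\hat B_k(x,x)=(B_k-\hat B_k)(e,x)\le\epsilon\|e\|_k\|x\|_k .
\]
Thus $\|x\|_k\le2\epsilon\|e\|_k$, and $\hat e=(1+O(\epsilon))\tilde e$ on $\bigcap_kE_k$. The functional $y\mapsto\hat B_k(\tilde e,y)-B_k(e,y)$ vanishes on $\cM$ and is bounded by $4\epsilon\|e\|_k\|y\|_k$ on $E_k$. Its value at $Y_i/\sigma_i$, multiplied by $1_{E_k}$, is therefore odd in the errors of block $k$. So \eqref{hoef} holds for these variables with zero centering.

\emph{Normalizations.} Work on $\bigcap_kE_k$. We have $(\hat b_1,\hat b_2,\dots)=(b_1,b_2,\dots)U$, where $U$ is upper triangular with positive diagonal. By \eqref{form} its singular values are $1+O(\epsilon)$. So are its diagonal entries, which are its eigenvalues. The matrix $U^\top-U^{-1}=(U^\top U-I)U^{-1}$ has norm $O(\epsilon)$ and has the same strictly lower part as $U^\top$. Hence $\|U-I\|=O(\sqrt d\,\epsilon)$.

Finally, $\hat c=(1+O(\epsilon))U^\top c$ and $\hat\sigma_i=(1+O(\epsilon))\sigma_i\chi_i$, and the remaining normalizer in $\hat Z_i$ has relative error $O(\epsilon)$. Combine these facts with \eqref{chi} and \eqref{hoef}. The errors in $\hat X_i$ and $\hat Z_i$ are $O(\ell^3\epsilon)$. The errors in $\hat S_i$, $\hat W_i$ and $\hat\xi_i^j$ are $O\{\sqrt\ell\,\epsilon(\ell^3+\|W_i\|)\}$.
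\end{proof}

The next lemma uses Theorem 1 of Chen, Dafnis and Paouris (2015) in the following form. Let $y_1,\dots,y_N$ be standard Gaussian vectors that are jointly Gaussian, with joint covariance matrix at most $\ell I$. Then, for nonnegative measurable $F_i$,
\[
E\prod_iF_i(y_i)\le\prod_i\{EF_i(y_i)^\ell\}^{1/\ell}.
\]
By (C1), this applies to $y_i=(\varepsilon_{it}/(\sigma_iv_t))_{t\le T}$.

\begin{lemma}\label{conc}
Let the $y_i$ be as in this inequality. Let $a_1,\dots,a_N$ be independent of each other and of $(y_i)$. If $Q=\sum_iu_i(y_i,a_i)$ with $0\le u_i\le1$, then for $x>0$,
\[
P(|\sqrt Q-\sqrt{EQ}|\ge x)\le2e^{-x^2/\ell}.
\]
\end{lemma}

\begin{proof}
Let $\mu=EQ>0$. Apply the inequality given the $a_i$, and then use Jensen's inequality. For real $s$,
\[
Ee^{sQ/\ell}\le\prod_i(Ee^{su_i})^{1/\ell}\le\exp\{(e^s-1)\mu/\ell\}.
\]
Chernoff's bound for either tail at a point $y$ is thus $\exp[-\{y\log(y/\mu)-y+\mu\}/\ell]$. The expression in braces is at least $(\sqrt y-\sqrt\mu)^2$.
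\end{proof}

The third lemma shows that a single bump captures much of the Hellinger distance between any two Gaussian mixtures.

\begin{lemma}\label{wit}
Let $1\le n\le\ell+1$, and let $\Omega$ be an $n\times n$ covariance matrix with eigenvalues in $[1/2,3/2]$. Let $\xi^0$ and $\xi^1$ be location mixtures of $N(0,\Omega)$, with locations of norm at most $2\ell$. Suppose $H=H(\xi^1,\xi^0)\ge e^{-\ell/2}$. Let $\chi>0$ be independent of them and satisfy \eqref{chi}. Then some $\psi(x)=(1-\ell^7\|x-z\|)_+$, with $z\in\ell^{-8}\mathbb Z^n$ and $\|z\|\le4\ell$, satisfies
\[
(\sqrt{m_1}-\sqrt{m_0})^2\ge\ell^{-10n}H^2,\qquad m_j=E\psi^2(\xi^j/\chi).
\]
\end{lemma}

\begin{proof}
Let $p_0,p_1$ be the densities, and put $F=p_1-p_0$ and $\bar p=p_0+p_1$. The function $F^2/\bar p$ is at most $\bar p$ and vanishes at infinity. It therefore attains its maximum $\kappa^2$ at some $x^*$. The integral of $\bar p$ over $\{\|x\|>3\ell\}$ is at most $2e^{-\ell^2/4}$, so
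\[
H^2\le\int F^2/\bar p\le(6\ell)^n\kappa^2+2e^{-\ell^2/4}.
\]
It follows that
\begin{equation}\label{kap}
\bar p(x^*)\ge|F(x^*)|\ge\kappa^2\ge\tfrac12(6\ell)^{-n}H^2\ge e^{-\ell^{3/2}}.
\end{equation}
Since $\bar p(x)\le2e^{-\ell^2/3}$ for $\|x\|>3\ell$, we have $\|x^*\|\le3\ell$. Also $\|\nabla\log\bar p\|\le12\ell$ on $\{\|x\|\le4\ell\}$. Within distance $\ell^{-2}$ of $x^*$ we thus have $\bar p\le2\bar p(x^*)$, and by maximality $|F|\le\sqrt2|F(x^*)|$.

Fix a unit vector $u$. The function $s\mapsto F(x^*+su)$ is entire. It is bounded by $6$ on the complex unit disc, because there each Gaussian kernel has modulus at most $\exp\{(\operatorname{Im}s)^2\}$. Its Taylor coefficients are thus at most $6$ in modulus. Let $F_J$ be its Taylor polynomial of degree $J=\lceil\ell^{3/2}\rceil$. On $[-\ell^{-2},\ell^{-2}]$ the remainder is at most $12\ell^{-2J}$, which is $o(|F(x^*)|)$ by \eqref{kap}. Hence $|F_J|\le2|F(x^*)|$ on this interval. Markov's inequality for polynomials gives $|F_J'|\le2J^2\ell^2|F(x^*)|$ there. Consequently,
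\begin{equation}\label{flat}
F(x)=(1+o(1))F(x^*)\quad\text{uniformly for }\|x-x^*\|\le\ell^{-6}.
\end{equation}

Choose a grid point $z$ within $\ell^{-7}$ of $x^*$. If $|\chi-1|\le\ell^{-9}$, the support of $\psi(\cdot/\chi)$ lies in the ball in \eqref{flat}, and $\chi^n=1+o(1)$. Since $\psi\ge1/2$ on a cube of side $\ell^{-7}/\sqrt n$, we have $A:=\int\psi^2\ge\ell^{-8n}/4$. By \eqref{chi} and \eqref{kap}, the other values of $\chi$ contribute $o(A|F(x^*)|)$. Therefore
\[
|m_1-m_0|\ge(1-o(1))A|F(x^*)|,\qquad m_0+m_1\le(2+o(1))A\bar p(x^*).
\]
We conclude that
\[
(\sqrt{m_1}-\sqrt{m_0})^2\ge\frac{(m_1-m_0)^2}{2(m_0+m_1)}\ge\frac{A\kappa^2}5\ge\ell^{-10n}H^2 .\qedhere
\]
\end{proof}

Under alternative $G$ we take $o_i=0$ and drop the index $i$. Write $S^1=S$ and $S^0=W+cZ$. By \eqref{laws}, given $a$, these vectors are Gaussian with identity covariance. Their means are the coordinates of $\Pi_Da$ and $\Pi_D\Pi a$, where $\Pi_D$ is the projection onto $D$.

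\begin{lemma}\label{red}
Let $G$ be a law on $\{a\in D:\|a\|_*\le\ell\}$. Then $H(\xi^1,\xi^0)=H_G$. If $\|c\|>1/2$, then also
\[
H_G\le9\ell\,H(S^1,S^0)+N^{-1}.
\]
\end{lemma}

\begin{proof}
The laws $G$ and $\Pi G$ live on $D+\mR e$, so the inner products with $e,b_1,b_2,\dots$ are sufficient for the pair $(P_G,P_{\Pi G})$. By \eqref{laws}, their two laws are those of $\xi^1$ and $\xi^0$. This proves the first claim.

If $M$ is a linear contraction of $\cA$, the Markov kernel $x\mapsto N(Mx,I-MM^*)$ carries $P_{G'}$ to $P_{MG'}$ for every law $G'$. Hence
\begin{equation}\label{dp}
H(P_{MG'},P_{MG''})\le H(P_{G'},P_{G''}).
\end{equation}
Take $M=\Pi_D\Pi$. Then $H(P_G,P_{MG})=H(S^1,S^0)$. By \eqref{dp} and the triangle inequality,
\[
H(P_G,P_{M^nG})\le nH(S^1,S^0).
\]

In the coordinates of $D$, the map $M$ is $I-cc^\top$. Its powers converge on $D$ to the projection $M_0$ onto $D\cap e^\perp$, with $\|M^na-M_0a\|_*\le(3/4)^n\|a\|_*$. Two Gaussian laws with identity covariance and means at distance $x$ have Hellinger distance at most $x/2$. By convexity of $H^2$,
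\[
H(P_G,P_{M_0G})\le nH(S^1,S^0)+(3/4)^n\ell/2 .
\]
Since $\Pi M_0=M_0$, \eqref{dp} gives $H(P_{\Pi G},P_{M_0G})\le H(P_G,P_{M_0G})$. Thus $H_G\le2H(P_G,P_{M_0G})$. Now take $n=\lceil4\ell\rceil$ and use $\log N\le\ell$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{th1}}

We first prove a bound that holds both under $H_0$ and under any alternative $G$. Work on the event of Lemma \ref{plug}, with all $|\chi_i-1|\le\ell^{-9}$. If $\|W_i\|>\ell^3$, every $\psi\in\Psi_D$ vanishes at $\hat\xi_i^j$ and at $\xi_i^j/\chi_i$. Otherwise, since $\psi$ is $\ell^7$-Lipschitz,
\[
|\psi(\hat\xi_i^j)-\psi(\xi_i^j/\chi_i)|\le2\ell^{15}N^{-1/2}.
\]
By Minkowski's inequality, the two root sums of squares differ by at most $2\ell^{15}$.

There are at most $e^{2\ell^2}$ pairs $(D,\psi)$. Apply Lemma \ref{conc} with $x=\ell^2$ and take a union bound. With probability tending to one,
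\begin{equation}\label{unif}
\max_{D,\psi,j}\bigg|\Big\{\sum_i\psi^2(\hat\xi_i^j)\Big\}^{1/2}-\Big\{\sum_iE\psi^2(\xi_i^j/\chi_i)\Big\}^{1/2}\bigg|\le3\ell^{15}.
\end{equation}

Under $H_0$, both $X_i$ and $Z_i$ are standard normal and independent of $(W_i,\chi_i)$, whatever the offset $o_i$. The expectations for $j=0$ and $j=1$ therefore agree, and \eqref{unif} gives $T_{HS}\le6\ell^{15}$. \qed

\subsection{Proof of Theorem \ref{th2}}

(i) Under any alternative $G$, the power of the HS test tends to one if some $D\in\cL$ satisfies
\begin{equation}\label{suff}
NH^2(S^1,S^0)\ge\ell^{10d+43},\qquad\text{or}\qquad \|c\|\le\tfrac12\ \text{ and }\ NH^2(\xi^1,\xi^0)\ge\ell^{10d+43}.
\end{equation}
Indeed, Lemma \ref{wit} applies in the first case with $\Omega=I$. It applies in the second case because the covariance of $\xi^j$ given $a$ has eigenvalues among $1$ and $1\pm\|c\|$. In both cases $n\le d+1$, so \eqref{unif} yields $T_{HS}\ge\ell^{33/2}-6\ell^{15}>\ell^{16}$.

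By Lemma \ref{red}, the assumption $NH_G^2\ge\ell^{10d+50}$ implies the first case of \eqref{suff} when $\|c\|>1/2$, and the second case otherwise.

(ii) For $a\in\cA$, let $x(a)\in\cF$ be the minimizer in \eqref{norm}. Give an asset with alpha $\sigma_ia$ betas whose factor component is $-\sigma_ix(a)$. Then
\begin{equation}\label{iso}
\big(Y_{it}/(\sigma_iv_t)\big)_{t\le T}\sim N(\Lambda a,I_T),\qquad(\Lambda a)_t=\{a_t-x_t(a)\}/v_t,
\end{equation}
and $\Lambda$ is a linear isometry from $\cA$ into $\mR^T$. For one asset, the laws under $a\sim G$ and $a\sim\Pi G$ are therefore at Hellinger distance $H_G$. The assets are independent, so the joint laws are within total variation distance $\sqrt NH_G$. The second joint law is a mixture of null laws, under each of which the test rejects with probability at most $\gamma$. \qed

\subsection{Proof of Theorem \ref{th3}}

Let $D_0=D\cap e^\perp$. Let $b\in D$ be the unit vector orthogonal to $D_0$ with $\langle b,e\rangle_*=c_D$. By a volume comparison, the ball of radius $\ell/2$ in $D_0$ contains at least $(\sqrt\ell/16)^{d-1}$ points at mutual distance at least $8\sqrt\ell$. Keep $K=\lceil\ell^{4(d-1)/9}\rceil\le N$ of them, $\theta_1,\dots,\theta_K$. Define $\tau\in(0,1]$ by $N\tau^2=16\ell^{(d-1)/5}$. For $s\in\{-1,1\}^K$, let $G_s$ be uniform on the points $\theta_j+\tau s_jb$.

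Given an observation in $\cA$, let $\hat\jmath$ index the $\theta_j$ nearest to its projection on $D_0$, and let $X$ be its coordinate along $e$. Given the true index, $\hat\jmath$ and $X$ are independent. By Markov's inequality, $\hat\jmath$ is wrong with probability at most $1/16$. The variable $s_{\hat\jmath}\operatorname{sign}X$ has mean zero under $P_{\Pi G_s}$. Under $P_{G_s}$ its mean is at least
\[
\tfrac78\{2\Phi(\tau c_D)-1\}\ge\tau c_D/2 .
\]
Hence $H_{G_s}\ge\tau c_D/4$, which is the required bound on $NH_{G_s}^2$.

Use the betas of \eqref{iso}. Compare the average of the alternatives $G_s$ over $s$ with the null mixture obtained for $\tau=0$. Reveal the index of each asset, and let $n_j$ be the number of assets with index $j$. Given the indices, the second moment of the likelihood ratio is
\[
\prod_j\cosh(n_j\tau^2)\le\exp\Big(\tfrac12\tau^4\sum_jn_j^2\Big).
\]
Since $2/5<4/9$, we have $\tau^4E\sum_jn_j^2\le2\tau^4N^2/K\to0$. The total variation distance thus tends to zero, and for some $s$ the power is at most $\gamma+o(1)$. \qed

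\subsection{Proof of Proposition \ref{pr}}

Define $\omega_i$, $\pi_i$ and $p^\circ$ like $\hat\omega_i$, $\hat\pi_i$ and $p_{WM}$, using $W_i$, $c$ and $X_i$. Under $H_0$ or any alternative $G$, work on the events of Lemma \ref{plug} and \eqref{chi}. The inverse matrices in the weights have eigenvalues in $[1/2,\ell]$ and differ by $O(\ell^7N^{-1/2})$.

If $\|W_i\|>\ell$, then $\hat\omega_i=\omega_i=N$. Otherwise $\|\hat W_i-W_i\|=O(\ell^{-8})$, and so $\hat\omega_i/\omega_i\to1$ uniformly. Also $|\hat X_i-X_i|=O(\ell^{-8})$ and $|X_i|\le2\ell$, so $\bar\Phi(|\hat X_i|)/\bar\Phi(|X_i|)\to1$ uniformly. Thus
\begin{equation}\label{ratio}
p_{WM}/p^\circ\to1\quad\text{in probability}.
\end{equation}

Under $H_0$ the $X_i$ are standard normal given all the $W_j$, and $\sum_i\pi_i=1$. Bonferroni's inequality gives $P(p^\circ\le x)\le x$ for all $x>0$. Together with \eqref{ratio} and Theorem \ref{th1}, this proves the proposition. \qed

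\subsection{Proof of Theorem \ref{th4}}

(i) Fix $u\ge\rho$. Let $P_j$ be the probability of the event $\|S^j\|^2>2u\log N$. Since $d=o(\log N)$, Gaussian tail bounds give three estimates.
\begin{itemize}
\item Given $a=0$, both events have the same probability, at most $N^{-u+o(1)}$.
\item Given $a\ne0$, the event for $S^1$ has probability at least $N^{-(\sqrt u-\sqrt\rho)^2-o(1)}$.
\item Given $a\neq0$, the event for $S^0$ has probability at most $N^{-(\sqrt u-\sqrt{\rho-\rho_0})^2+o(1)}$, because $\|\Pi a\|_*^2\le2(\rho-\rho_0+o(1))\log N$.
\end{itemize}
Let $A=P(a\ne0,\ \|S^1\|^2>2u\log N)$. Then $P_1-P_0=(1-o(1))A$ and $P_1\le A+N^{-u+o(1)}$. Hence
\[
NH^2(S^1,S^0)\ge\frac{N(P_1-P_0)^2}{4P_1}\ge N^{\min(x,\,2x+u-1)-o(1)},\qquad x=1-\vartheta-(\sqrt u-\sqrt\rho)^2 .
\]

If $\rho\le1/4$, take $u=4\rho$. Here $\rho>\rho^*(\vartheta)$ forces $\vartheta<3/4$. The two exponents are $1-\vartheta-\rho$ and $1-2\vartheta+2\rho$, and both are positive. If $\rho>1/4$, take $u=\max(1,\rho)$. Here $\rho>(1-\sqrt{1-\vartheta})^2$, so $x>0$, and again both exponents are positive. Since $\ell^{10d+43}=N^{o(1)}$, condition \eqref{suff} holds.

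(ii) By \eqref{ratio}, it suffices to show that $P(p^\circ\le\gamma)\to1$ for every fixed $\gamma\in(0,1)$. Let $\mathcal I=\{i:a_i\ne0\}$. Let $\mathcal E$ be the event $\sum_{i\in\mathcal I}\pi_i\ge N^{-\rho_0/8}$, which is determined by the $a_i$ and $W_i$.

On $\mathcal E$, condition on these variables. The vector $(X_i)$ is then Gaussian with covariance $R$. Its means on $\mathcal I$ have modulus at least $\mu=\sqrt{2\rho_0\log N}$. Define $z_i$ by $2\bar\Phi(z_i)=\gamma\pi_i$. If $z_i\le\mu/2$ for some $i\in\mathcal I$, then $p^\circ\le\gamma$ with probability at least $\Phi(\mu/2)\to1$. Otherwise, for all $i\in\mathcal I$,
\[
P(|X_i|\ge z_i)\ge\bar\Phi(z_i-\mu/2)\ge e^{\mu^2/8}\bar\Phi(z_i)=\tfrac12\gamma\pi_iN^{\rho_0/4}.
\]
The expected number of exceedances is then at least $\gamma N^{\rho_0/8}/2$. By Lemma \ref{conc}, there is at least one with probability tending to one.

Now consider the complement of $\mathcal E$. Given $a_i=0$, a Gaussian integral gives $E\omega_i\le(1+\ell)^{d/2}=N^{o(1)}$. Thus $\sum_{i\notin\mathcal I}\omega_i\le N^{1+o(1)}$ with probability tending to one. Off $\mathcal E$, this implies $\sum_i\omega_i\le N^{1+o(1)}$ and $\omega_i<N$ for all $i\in\mathcal I$.

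For a small fixed $\kappa>0$, the expected number of $i\in\mathcal I$ with $\|S_i\|^2\ge2(1+\kappa)\log N$ is at least
\[
N^{1-\vartheta-(\sqrt{1+\kappa}-\sqrt\rho)_+^2-o(1)},
\]
which is a positive power of $N$. By Lemma \ref{conc}, such an $i$ exists with probability tending to one. Since $S_i=cX_i+W_i$, the Cauchy--Schwarz inequality gives
\[
\|S_i\|^2\le(1+\ell^{-1})\big[X_i^2+W_i^\top\{(1+\ell^{-1})I-cc^\top\}^{-1}W_i\big].
\]
Off $\mathcal E$ we therefore have $p^\circ\le2e^{-X_i^2/2}\omega_i^{-1}\sum_j\omega_j\le N^{-\kappa+o(1)}$.

(iii) We use the following result of Ingster (1997); see also Donoho and Jin (2004). For fixed $\rho'<\rho^*(\vartheta)$, the total variation distance between the $N$-fold products of
\[
N(0,1)\quad\text{and}\quad(1-N^{-\vartheta})N(0,1)+N^{-\vartheta}N(\sqrt{2\rho'\log N},1)
\]
tends to zero.

Choose $\rho'\in(\rho,\rho^*(\vartheta))$ and the betas of \eqref{iso}. For each asset, reveal the draw from $G_1$ that it would use if it were mispriced. The coordinate along that draw is sufficient. What remains is the displayed problem, with means at most $\sqrt{2\rho'\log N}$. It is obtained from the displayed problem by kernels $x\mapsto N(\lambda_ix,1-\lambda_i^2)$ with $0\le\lambda_i\le1$, and these cannot increase the distance. \qed

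\subsection{Proof of Theorem \ref{th5}}

(i) Let $u_t\in[0,1]$ be the relative position of $t$ in its block. Put $\phi_t=(1,u_t,\dots,u_t^{q-1})^\top$ and $x_t=(1,f_t^\top)^\top\otimes\phi_t$. The matrix $Q=E\{\varsigma_t^{-2}(1,f_t^\top)^\top(1,f_t^\top)\}$ is positive definite.

Let $J$ be any block or any set $J_{t,j}$, and let $h_J$ be the value of $h(s/T)$ at some date $s$ of that block. By Bernstein's inequality and a union bound, with probability tending to one, $\max_tv_t^{-2}=O(\log T)$ and, uniformly in $J$,
\begin{equation}\label{gram}
\frac1m\sum_{s\in J}\frac{x_sx_s^\top}{v_s^2}=\frac{Q}{h_J}\otimes\frac1m\sum_{s\in J}\phi_s\phi_s^\top+o(1).
\end{equation}
The leading term has eigenvalues bounded away from $0$ and $\infty$. We condition on paths with these properties.

Then $\cA\cap\cF=\{0\}$. Predicting date $t$ by weighted least squares from $J_{t,j}$ gives $w\in\mathcal W_{t,j}$ with $\sum_sw_s^2v_s^2=v_t^2+O(1/m)\le2v_t^2$. This proves (C2). Taking Schur complements in \eqref{gram} gives
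\begin{equation}\label{equiv}
\|a\|_*^2=(1+o(1))\,\iota\sum_ta_t^2/h(t/T)\quad\text{uniformly on }\cA .
\end{equation}

Let $a$ be the least-squares projection of $(\sqrt{2\log N/T}\,g(t/T))_t$ onto $\cA$. The alphas contribute $O\{N(m/T)^{2q}\log^2T\}=o(1)$ to the sum in (C3). By \eqref{equiv}, $\|a\|_*^2=(2\rho+o(1))\log N$. By the Weierstrass theorem, the squared distance from $a$ to $D$ is $o(\log N)$.

Next, $\langle a,e\rangle_*=\bar a/\bar e$. The Cauchy--Schwarz inequality and \eqref{equiv} give $\bar e^2\le(1+o(1))(\iota T)^{-1}\int h$. Hence $\langle a,e\rangle_*^2\ge(2\rho_{\rm res}-o(1))\log N$. So (C5) holds with $\rho_0=\rho_{\rm res}/2$, and Theorem \ref{th4}(i) applies.

(ii) Let $\beta^*$ attain $\iota$. Suppose that mispriced assets have means
\begin{equation}\label{means}
\sigma_i\sqrt{2\log N/T}\,\{g_0(t/T)(1-f_t^\top\beta^*)+o(1)\},
\end{equation}
for a continuous $g_0$ and a remainder that is uniform in $t$ and common to these assets. Suppose the other assets have mean zero. After division by $\sigma_iv_t$, the mean vector has squared length $(2\iota\int g_0^2/h+o_P(1))\log N$, by the law of large numbers. If $\iota\int g_0^2/h<\rho^*(\vartheta)$, the proof of Theorem \ref{th4}(iii) shows that the total variation distance to zero means tends to zero. Giving each asset the betas $\beta_{it}=-\alpha_{it}\beta^*$ produces \eqref{means} with $g_0=g$. This proves (ii).

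(iii) Take $g_0=h\int g/\int h$, so that $\iota\int g_0^2/h=\rho_{\rm res}$. The continuous function $g-g_0$ has integral zero, so it is uniformly approximated by centered splines. The coordinates of $g_0\beta^*$ are uniformly approximated by splines. Hence the mean of a mispriced asset differs from a vector of the form \eqref{means} by a linear combination of the regressors of the test. The contribution of constant betas is also such a combination. These combinations do not change the residuals, so the argument in (ii) applies to every residual-based test. \qed

\end{document}
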